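# AN ALGEBRAIC MULTIGRID CYCLE OF LINEAR COST AND GUARANTEED RATE FOR SYMMETRIC DIAGONALLY DOMINANT M-MATRICES WITH MONOTONE PIECEWISE LINEAR DIAGONAL TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $A\mathbf x+\varphi(\mathbf x)\ni\mathbf b$, where $A$ is a nonsingular symmetric M-matrix with nonnegative row sums and $\varphi$ acts on each unknown through a maximal monotone piecewise linear graph. Obstacle, friction, and Stefan problems lead to inclusions of this form. We construct an aggregation-based multigrid cycle that halves the duality gap in at most $C(m+N)$ exact arithmetic operations, where $m$ is the number of nonzero entries of $A$ and $N$ is the number of linear pieces of $\varphi$. The constant $C$ is large but absolute: it depends neither on the sparsity pattern, nor on the matrix entries, nor on the nonlinearity. The hierarchy uses sparsified coarse matrices and is computed in polynomial time from $A$ alone. The main new ingredient is a way to coarsen the nonlinearity, by which a problem with $n$ unknowns and $N$ pieces is replaced with three problems having $O(\sqrt{nN})$ pieces. For arbitrary maximal monotone graphs, accessed through scalar queries, the same rate is obtained at cost $O(m+n\log\log n)$.

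**Key words.** algebraic multigrid, aggregation, AMLI-cycle, variational inequality, obstacle problem, convergence analysis

**AMS subject classifications.** 65N55, 65K15, 65F10, 90C25

## 1. Introduction

Many free boundary problems lead, after discretization, to an inclusion

$$A\mathbf x+\varphi(\mathbf x)\ni\mathbf b,\qquad \varphi(\mathbf x)=\varphi_1(x_1)\times\dots\times\varphi_n(x_n). \tag{1.1}$$

Here $A$ is an $n\times n$ symmetric positive definite (SPD) matrix, and $\varphi_i=\partial g_i$ is the subdifferential of a proper closed convex function $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$. Equivalently, one minimizes

$$F(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x-\mathbf b^T\mathbf x+\sum_i g_i(x_i). \tag{1.2}$$

Indicator functions of intervals give obstacle problems, multiples of $|x_i|$ give friction laws, and piecewise quadratic functions give implicit time steps for the Stefan problem. Throughout, $A$ is a nonsingular symmetric M-matrix with nonnegative row sums.

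For $\varphi=0$, Napov and Notay [17] obtained an algebraic multigrid (AMG) method whose convergence rate is bounded uniformly over this whole class. They combine plain aggregation, an explicit test on the quality of each aggregate, and the AMLI-cycle [2]. Linear cost per cycle is proved in [17] for a model problem. By a different route, approximate Cholesky factors of linear size are known to exist for every matrix in the class [13].

Less is known when $\varphi\neq0$. Multigrid methods for (1.1) go back to [6, 16], and their monotone variants are efficient in practice [9, 12]. However, the bounds in [12] are asymptotic: they apply once the active set has been identified. The global estimates that we know of [3, 21] require a geometric hierarchy, depend on the coefficients, and deteriorate under mesh refinement. Approximate factorization does not carry over either, because eliminating an unknown that has several neighbors destroys the separable form of the nonlinear term.

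Plain aggregation does not suffer from this defect. Each fine unknown is tied to a single coarse unknown, so that the coarse problem is again of the form (1.1). One may therefore hope to extend the guarantee of [17] to nonlinear problems, and to guarantee the cost as well.

There is, however, a difficulty with no linear counterpart. A coarse unknown inherits the breakpoints of all the fine unknowns that it represents. The coarse problem thus has fewer unknowns but a description as long as before, and a cycle that visits it repeatedly cannot have linear cost. Moreover, which breakpoints matter depends on the solution.

In this paper we show that two auxiliary problems, both with few breakpoints, suffice to find out which ones matter. The argument rests on the sign pattern of $A$ and on convex duality. Together with an aggregation procedure that controls both quality and coarsening factor, it yields, for piecewise linear $\varphi$, a globally convergent cycle whose rate and whose cost per input entry are bounded by absolute constants. The result is theoretical: arithmetic is exact, the setup is not shown to have linear cost, and the constants are far too large for direct use.

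The main theorem is stated and compared with earlier work in section 2. Section 3 treats the two-grid scheme and section 4 the coarsening of the nonlinearity. The cycle is assembled in section 5, and the aggregates are built in section 6. Two extensions are given in section 7.

**Notation.** We write $m=nnz(A)$ and $\|\mathbf v\|_A^2=\mathbf v^TA\mathbf v$. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite. The conjugate of $g$ is $g^*(s)=\sup_t(st-g(t))$. The symbols $\wedge$ and $\vee$ denote the entrywise minimum and maximum. We call $\varphi$ *piecewise linear* if the graph of each $\varphi_i$ is a polygonal line, given as an ordered list of $N_i$ segments. Segments may be horizontal or vertical, and the first and last are unbounded. We set $N=\sum_iN_i\ge n$. An *operation* is an exact arithmetic operation, comparison, or square root; the setup also takes integer parts of logarithms.

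## 2. Outline of the main result

The cycle updates an approximation $\mathbf x$ to the solution $\mathbf x^*$ together with an approximation $\mathbf y$ to $\mathbf b-A\mathbf x^*$, which for an obstacle problem is the contact force. Progress is measured by the duality gap

$$\Delta(\mathbf x,\mathbf y)=\tfrac12\|A\mathbf x+\mathbf y-\mathbf b\|_{A^{-1}}^2+\sum_i\big(g_i(x_i)+g_i^*(y_i)-x_iy_i\big). \tag{2.1}$$

The $i$th term of the sum is nonnegative, and it vanishes if and only if $y_i\in\varphi_i(x_i)$. Expanding the square gives $\Delta(\mathbf x,\mathbf y)=F(\mathbf x)+D(\mathbf y)$, where

$$D(\mathbf y)=\tfrac12\|\mathbf y-\mathbf b\|_{A^{-1}}^2+\sum_ig_i^*(y_i).$$

Since $F(\mathbf x^*)+D(\mathbf y)\ge0$, it follows that

$$\tfrac12\|\mathbf x-\mathbf x^*\|_A^2\le F(\mathbf x)-F(\mathbf x^*)\le\Delta(\mathbf x,\mathbf y). \tag{2.2}$$

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Let $A$ be a nonsingular symmetric M-matrix with nonnegative row sums. From $A$ alone one can compute, deterministically and in polynomially many operations, a hierarchy of total size at most $Cm$. For every $\mathbf b$ and every piecewise linear $\varphi$ with $N$ segments, the associated deterministic cycle maps any pair $(\mathbf x,\mathbf y)$ with finite gap to a pair $(\mathbf x',\mathbf y')$ such that*

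$$\Delta(\mathbf x',\mathbf y')\le\tfrac12\Delta(\mathbf x,\mathbf y),$$

*using at most $C(m+N)$ operations.*

In particular, start from any $\mathbf x^0$ and $\mathbf y^0\in\varphi(\mathbf x^0)$, and let $\mathbf r^0=\mathbf b-A\mathbf x^0-\mathbf y^0$. For $0<\varepsilon<1$, one reaches

$$\|\mathbf x-\mathbf x^*\|_A\le\varepsilon\|\mathbf r^0\|_{A^{-1}}\quad\text{in}\quad O\big((m+N)\log(2/\varepsilon)\big)\ \text{operations} \tag{2.3}$$

after the setup. For one- or two-sided obstacle problems $N\le3n$, so this is the usual optimal estimate for a linear system. No nondegeneracy of the solution and no bound on the size of the data is needed.

The proof follows the plan of [17]. With a two-grid condition number $\kappa$, an accelerated cycle needs roughly $\sqrt\kappa$ visits to the next level, and this number has to stay below the coarsening factor. We obtain coarsening factors of order $\tau$ with $\kappa=O(\tau^{3/2}\log^5\tau)$, which suffices for large $\tau$. In the nonlinear case the number of segments must also decrease along with the number of unknowns. This is provided by Theorem 4.3.

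The closest earlier result is due to Chen, Peng, and Wang [8]. For graph Laplacians with one-sided constraints and a class of piecewise quadratic terms, they give a randomized algorithm of cost $O(m\log^{O(1)}n\,\log(1/\varepsilon))$ for polynomially bounded data. Their bound includes the setup, and their accuracy is relative to the optimal value. We take from [8] the overall design: precondition with a forest attached to a small core, eliminate the forest exactly, simplify the resulting scalar functions, and accelerate with an inexact proximal method. In [8], both the quality of the forest and the number of pieces kept per unknown depend on $n$. Our contribution is to remove these two dependencies, and to do so for all monotone piecewise linear graphs. General algorithms for convex network flows [7] cover a much larger class of problems, at cost $m^{1+o(1)}$.

## 3. Two-grid analysis

### 3.1. Halving steps

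It is convenient to pass an upper bound on the gap along with the data. A *halving step for $A$* receives a problem (1.1), a pair $(\mathbf x,\mathbf y)$, and a number $U>0$ with $\Delta(\mathbf x,\mathbf y)\le U$. It returns a pair with gap at most $U/2$. Hence $k$ consecutive steps give a gap of at most $2^{-k}U$.

One may always pass to the problem for the correction. Replace $g_i(t)$ with $g_i(x_i+t)-g_i(x_i)+(A\mathbf x-\mathbf b)_i\,t$, replace $\mathbf b$ with $\mathbf 0$, and replace the pair with $(\mathbf 0,\mathbf y^0)$, where $\mathbf y^0=\mathbf y+A\mathbf x-\mathbf b$. This translates the graphs, preserves gaps, and costs $O(m+N)$ operations. We call the resulting problem *centered*. It satisfies

$$g_i(0)=0,\qquad \inf g_i^*=0,\qquad D(\mathbf y^0)\le U,\qquad F\ge-U. \tag{3.1}$$

### 3.2. Disaggregation

We need aggregates of bounded size, and therefore first bound the vertex degrees by splitting vertices; see [10] for other uses of this device.

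Associate with $A$ the graph on $\{0,1,\dots,n\}$ that has an edge $\{i,j\}$ of weight $-a_{ij}$ whenever $a_{ij}<0$, and an edge $\{i,0\}$ weighted by the $i$th row sum whenever the latter is positive. This graph is connected and has at most $m$ edges. With $x_0=0$, one has $\mathbf x^TA\mathbf x=\sum_{e=\{i,j\}}w_e(x_i-x_j)^2$.

Replace each vertex of degree $d$ with a path of $d$ copies, one for each incident edge, and give the links of these paths the weight $W=8m\sum_ew_e$. The new graph $\mathcal G$ is connected, has at most $2m$ vertices, and has degrees at most three. Identify each unknown $i$ with one of its copies, and let $o$ be a copy of the vertex $0$. With $\mathcal L$ the Laplacian of $\mathcal G$, set

$$\widetilde A=\mathcal L+W\mathbf e_o\mathbf e_o^T .$$

**LEMMA 3.1.** *A halving step for $A$ with $N$ segments reduces to three halving steps for $\widetilde A$ with at most $N+2m$ segments, plus $O(m+N)$ operations.*

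*Proof.* Let $\widetilde{\mathbf x}$ extend $\mathbf x$ to all copies, and let $E$ be the sum of the terms of $\widetilde{\mathbf x}^T\widetilde A\widetilde{\mathbf x}$ that come from the links and from $W\mathbf e_o\mathbf e_o^T$. For an original edge $\{i,j\}$, the quantity $x_i-x_j$ differs from the difference of $\widetilde{\mathbf x}$ across that edge by a sum of at most $2m$ distinct terms. Each term is a difference across a link or $\pm\widetilde x_o$, so the square of the sum is at most $2mE/W$. Using $(a+b)^2\le\frac54a^2+5b^2$ and the value of $W$, we get $\mathbf x^TA\mathbf x\le\frac54\widetilde{\mathbf x}^T\widetilde A\widetilde{\mathbf x}$. On the other hand, extension by copying preserves the energy. The Schur complement $\Sigma$ of $\widetilde A$ on the original unknowns therefore satisfies $\frac45A\le\Sigma\le A$.

Center the problem and assign the zero function to each new unknown. Dual vectors with finite value then vanish at these unknowns, and $D\le\widetilde D\le\frac54D$ on such vectors. The starting gap is thus at most $\frac54U$, and $\widetilde F\ge-\frac54U$. Three halving steps give $(\widetilde{\mathbf x},\mathbf y)$ with gap below $U/4$. By convexity and (3.1),

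$$F(\tfrac45\mathbf x)\le\tfrac45\widetilde F(\widetilde{\mathbf x})\le\widetilde F(\widetilde{\mathbf x})+U/4 .$$

Hence $\Delta(\frac45\mathbf x,\mathbf y)\le U/2$. ∎

### 3.3. The two-grid preconditioner

Our aggregates are the trees of a spanning forest $\mathcal T$ of $\mathcal G$. Each tree has one root, and the set $R$ of roots contains $o$. The prolongation $P$ copies the value at each root to its aggregate. Let $\mathcal L_T$ be the Laplacian of the forest. We say that the aggregation has *quality* $\mu\ge1$ if

$$\mathbf z^T\mathcal L\mathbf z\le\mu\,\mathbf z^T\mathcal L_T\mathbf z\qquad\text{for all }\mathbf z\text{ that vanish on }R. \tag{3.2}$$

This condition plays the role of the quality test in [17].

The Galerkin matrix $P^T\mathcal LP$ is a graph Laplacian, but it may have too many entries. We use the theorem of Batson, Spielman, and Srivastava [4] in the following form: for every graph Laplacian $K$ of order $k$, one can compute in deterministic polynomial time a graph Laplacian $H$ with at most $4k$ edges such that $K\le H\le9K$. Apply it to $K=P^T\mathcal LP$, and define $A_c$ and $B$ by

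$$A_c=2H+W\mathbf e_o\mathbf e_o^T,\qquad \mathbf v^TB\mathbf v=2\mu\,\mathbf v^T\mathcal L_T\mathbf v+\mathbf v_R^TA_c\mathbf v_R, \tag{3.3}$$

where $\mathbf v_R$ is the restriction of $\mathbf v$ to $R$.

**THEOREM 3.2.** *The matrix $A_c$ is a nonsingular symmetric M-matrix with nonnegative row sums, and $nnz(A_c)\le9|R|$. If* (3.2) *holds, then $\widetilde A\le B\le74\mu\,\widetilde A$.*

*Proof.* The first claims hold because the graph of $H$ is connected and has at most $4|R|$ edges. Write $\mathbf v=P\mathbf v_R+\mathbf z$. Then $\mathbf z$ vanishes on $R$ and $\mathbf z^T\mathcal L_T\mathbf z=\mathbf v^T\mathcal L_T\mathbf v$. By (3.2),

$$\mathbf v^T\mathcal L\mathbf v\le2\,\mathbf v_R^TK\mathbf v_R+2\mu\,\mathbf v^T\mathcal L_T\mathbf v,\qquad \mathbf v_R^TK\mathbf v_R\le(2+2\mu)\,\mathbf v^T\mathcal L\mathbf v .$$

The first inequality gives $\widetilde A\le B$. The second gives $B\le\big(2\mu+18(2+2\mu)\big)\widetilde A\le74\mu\,\widetilde A$. ∎

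The form (3.3) is useful because a nonlinear problem with matrix $B$ reduces exactly to one with matrix $A_c$. The local solves involved take the place of smoothing.

**LEMMA 3.3.** *Suppose that the aggregates have at most $s$ vertices each. A halving step for $B$ with $N$ segments reduces to one halving step for $A_c$ with at most $N$ segments, plus $O(sN)$ operations.*

*Proof.* Absorb the right-hand side into the $g_i$. For $j\notin R$, let $\omega_j$ be the weight in $B$ of the edge from $j$ to its parent. From the leaves upward, define

$$q_i(t)=g_i(t)+\sum_{j\text{ child of }i}\ \min_u\Big(q_j(u)+\tfrac{\omega_j}2(u-t)^2\Big). \tag{3.4}$$

The $j$th term is finite and differentiable, and the graph of its derivative is the image of the graph of $\partial q_j$ under $(u,p)\mapsto(u+p/\omega_j,p)$. Neither this shear nor the summation increases the total number of corners. All the graphs are therefore obtained in $O(sN)$ operations.

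The coarse problem has matrix $A_c$ and functions $q_r$, $r\in R$. By construction,

$$F_c(\mathbf x_c)=\min\{F(\mathbf x):\mathbf x_R=\mathbf x_c\}. \tag{3.5}$$

Let $Y_j$ be the sum of $\mathbf y$ over the subtree rooted at $j$. The matrix $B$ is block diagonal in the coordinates formed by the root values and the differences along forest edges. Hence

$$\|\mathbf y\|_{B^{-1}}^2=\|P^T\mathbf y\|_{A_c^{-1}}^2+\sum_{j\notin R}Y_j^2/\omega_j .$$

Conjugating (3.4) gives

$$q_i^*(Y_i)=\min\Big\{g_i^*(y_i)+\sum_j\Big(q_j^*(Y_j)+\frac{Y_j^2}{2\omega_j}\Big)\ :\ y_i+\sum_jY_j=Y_i\Big\},$$

where $j$ runs over the children of $i$. Consequently,

$$D_c(\mathbf y_c)=\min\{D(\mathbf y):P^T\mathbf y=\mathbf y_c\}. \tag{3.6}$$

Minimizers in (3.5) and (3.6) are found from the roots downward by scanning the stored graphs. For (3.6), choose $t$ with $Y_i\in\partial q_i(t)$, which is possible for a polygonal graph whenever $q_i^*(Y_i)<\infty$, and let $Y_j$ be the derivative at $t$ of the $j$th term of (3.4).

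Thus the restriction $(\mathbf x,\mathbf y)\mapsto(\mathbf x_R,P^T\mathbf y)$ does not increase the gap, and every coarse pair extends to a fine pair with the same gap. ∎

## 4. Coarsening the nonlinearity

Lemma 3.3 reduces the number of unknowns, but possibly not the number of segments. To reduce the latter, consider a centered problem. By (3.1), the nonnegative numbers $g_i^*(y_i)$ add up to at most $U$ at the dual solution. Most of them are thus of order $U/n$, and for such indices only a small part of the graph of $\varphi_i$ is relevant. We do not know the exceptional indices in advance. We therefore truncate all the graphs, and observe where the truncation is felt.

For $a>0$, let

$$J_i(a)=\{s:g_i^*(s)\le a\},$$

which is a nonempty closed interval. Choose *thresholds* $a_i>0$ with $a_i\ge g_i^*(y_i^0)$, and define

$$\check g_i(t)=\sup_{s\in J_i(a_i)}\big(st-g_i^*(s)\big). \tag{4.1}$$

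In other words, the slopes of $g_i$ are clipped to $J_i(a_i)$. Write $g_i=\check g_i+e_i$ with $e_i\ge0$, setting $e_i=0$ where $\check g_i=+\infty$. Let $\check F$ be the functional (1.2) formed with the $\check g_i$. We have $\check g_i(0)=0$ and $\check g_i^*(y_i^0)=g_i^*(y_i^0)$, so that

$$\check F(\mathbf 0)=0,\qquad\check F\ge-U. \tag{4.2}$$

The next two lemmas hold for all proper closed convex $g_i$.

**LEMMA 4.1.** *Suppose that $e_i(t)>0$. Then there is a number $\sigma$ such that, for all $t'=ct$ with $c\ge1$, one has $\check g_i(t')=\sigma t'-a_i$ and $e_i(t')\ge e_i(t)$.*

*Proof.* Drop the index and assume by symmetry that $t>0$. Some $s\notin J(a)$ satisfies $st-g^*(s)>\check g(t)$. It cannot lie to the left of $J(a)$, since every point of $J(a)$ would then give a larger value. So $J(a)$ has a finite right endpoint $\sigma<s$. The function $g^*$ is finite and continuous on $[\sigma,s]$, whence $g^*(\sigma)=a$.

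For $t'\ge t$, the concave function $s'\mapsto s't'-g^*(s')$ is larger at $s$ than at $\sigma$. It is thus nondecreasing up to $\sigma$, which gives $\check g(t')=\sigma t'-a$. Finally,

$$e(t')\ge(s-\sigma)t'-g^*(s)+a\ge st-g^*(s)-\check g(t),$$

and the supremum of the right-hand side over all such $s$ is $e(t)$. ∎

The first part of the following lemma shows that the truncation is felt at few indices. One might fear that restoring the true functions at these indices moves the solution and creates new exceptional indices, again and again. The second part excludes this, provided that upward and downward corrections are examined separately. This is where the signs of the entries of $A$ are used.

**LEMMA 4.2.** *Let $0<\delta<1$.*

(i) *Let $\mathcal C$ be $\mathbb R^n$, the nonnegative orthant, or the nonpositive orthant. Let $\mathbf u\in\mathcal C$ satisfy $\check F(\mathbf u)\le\min_{\mathcal C}\check F+2\delta U$, and set $\mathbf v=(1-\delta)\mathbf u$. Then*

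$$\check F(\mathbf v)\le\min_{\mathcal C}\check F+3\delta U,\qquad\sum_{i:\,e_i(v_i)>0}a_i\le3U .$$

(ii) *Let $\mathbf v^+\ge\mathbf 0$ and $\mathbf v^-\le\mathbf 0$ be obtained in this way for the two orthants, and set*

$$S=\{i:e_i(v_i^+)>0\text{ or }e_i(v_i^-)>0\},\qquad F_S(\mathbf u)=\check F(\mathbf u)+\sum_{i\in S}e_i(u_i).$$

*For every $\mathbf u\in\mathbb R^n$, the vector $\mathbf x=(\mathbf u\wedge\mathbf v^+)\vee\mathbf v^-$ satisfies $F(\mathbf x)\le F_S(\mathbf u)+6\delta U$.*

*Proof.* (i) By convexity, $\check g_i(v_i)\le(1-\delta)\check g_i(u_i)$ for all $i$. If $e_i(v_i)>0$, Lemma 4.1 gives more precisely $\check g_i(v_i)=(1-\delta)\check g_i(u_i)-\delta a_i$. Let $f=\min_{\mathcal C}\check F$, which lies in $[-U,0]$ by (4.2). Then

$$f\le\check F(\mathbf v)\le(1-\delta)\check F(\mathbf u)-\delta\sum_{e_i(v_i)>0}a_i\le f+3\delta U-\delta\sum_{e_i(v_i)>0}a_i,$$

which proves both claims.

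(ii) Since the off-diagonal entries of $A$ are nonpositive, $\check F$ is submodular [22]:

$$\check F(\mathbf u\wedge\mathbf v)+\check F(\mathbf u\vee\mathbf v)\le\check F(\mathbf u)+\check F(\mathbf v).$$

Indeed, the separable terms on the two sides agree, and the quadratic terms differ by $(\mathbf u-\mathbf v)_+^TA(\mathbf v-\mathbf u)_+\le0$.

Take $\mathbf v=\mathbf v^+$. The vector $\mathbf u\vee\mathbf v^+$ is nonnegative, so (i) gives $\check F(\mathbf u\vee\mathbf v^+)\ge\check F(\mathbf v^+)-3\delta U$. Therefore $\check F(\mathbf u\wedge\mathbf v^+)\le\check F(\mathbf u)+3\delta U$. The same argument, applied to $\mathbf u\wedge\mathbf v^+$ and $\mathbf v^-$, yields $\check F(\mathbf x)\le\check F(\mathbf u)+6\delta U$.

It remains to add the terms $e_i(x_i)$. Since $x_i$ lies between $0$ and $u_i$, Lemma 4.1 gives $e_i(x_i)\le e_i(u_i)$. Since $v_i^-\le x_i\le v_i^+$, it also gives $e_i(x_i)=0$ for $i\notin S$. ∎

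A truncated function is well approximated by a few supporting lines. We give larger thresholds to the functions with many segments, so that those which have to be restored are cheap in total.

**THEOREM 4.3.** *Let $A$ be SPD with nonpositive off-diagonal entries. A halving step for $A$ with $N$ segments reduces to twelve halving steps for $A$ with at most $200\sqrt{nN}$ segments, plus $O(m+N)$ operations.*

*Proof.* Center the problem and set

$$\delta=\frac1{16},\qquad\eta=\frac{\delta U}n,\qquad k_i=\Big\lceil\frac{g_i^*(y_i^0)}\eta+N_i\sqrt{\frac nN}\,\Big\rceil,\qquad a_i=k_i\eta .$$

By (3.1), $\sum_ik_i\le17n+\sqrt{nN}\le18\sqrt{nN}$. Define

$$\hat g_i(t)=\max_{1\le k\le k_i}\Big(\sup_{s\in J_i(k\eta)}st-k\eta\Big).$$

This amounts to rounding $g_i^*(s)$ in (4.1) up to a positive multiple of $\eta$. Hence

$$\check g_i-\eta\le\hat g_i\le\check g_i,\qquad\hat g_i(0)=-\eta. \tag{4.3}$$

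The function $\hat g_i$ is piecewise affine with at most $2k_i$ slopes. The graph of its subdifferential therefore has at most $4k_i+1$ segments, also after a sign constraint is added. One sweep through the graph of $\varphi_i$ gives the endpoints of all the $J_i(k\eta)$, and thus $\hat g_i$, in $O(N_i+k_i)$ operations.

We solve three problems. In each, the pair $(\mathbf 0,\mathbf y^0)$ has gap at most $U$, because (4.3) implies $\hat g_i(0)+\hat g_i^*(y_i^0)\le g_i^*(y_i^0)$, and a sign constraint can only decrease a conjugate. Four halving steps per problem thus give gap at most $\delta U$.

The first two problems use the $\hat g_i$ with the constraints $\mathbf u\ge\mathbf 0$ and $\mathbf u\le\mathbf 0$, respectively. By (2.2) and (4.3), the computed vectors satisfy the assumption of Lemma 4.2(i). They determine $\mathbf v^+$, $\mathbf v^-$, and a set $S$ with $\sum_{i\in S}a_i\le6U$. Hence $\sum_{i\in S}k_i\le96n$, and so

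$$\sum_{i\in S}N_i\le96\sqrt{nN}.$$

The third problem uses $g_i$ for $i\in S$ and $\hat g_i$ otherwise. Each of the three problems thus has at most $(73+96)\sqrt{nN}$ segments. Let $(\mathbf u,\mathbf y)$ be the pair computed for the third one. The primal functional of that problem is at least $F_S-\delta U$. Its dual functional is at least $D$, because its scalar functions do not exceed the $g_i$. Thus $F_S(\mathbf u)+D(\mathbf y)\le2\delta U$. With $\mathbf x$ as in Lemma 4.2(ii), we conclude that $\Delta(\mathbf x,\mathbf y)\le8\delta U=U/2$. ∎

The number of auxiliary problems does not depend on $N/n$. This is what makes the theorem usable inside a recursion.

## 5. The AMLI-cycle

The Chebyshev iteration of the linear AMLI-cycle is replaced here with an accelerated proximal iteration [18]. Its behavior under inexact solves is well understood [19]. We need a version stated in terms of the gap, which is proved in Appendix A.

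**LEMMA 5.1.** *Let $A$ and $B$ be SPD with $A\le B\le\kappa A$, where $\kappa\ge2$ is known. A halving step for $A$ with $N$ segments reduces to $O(\sqrt\kappa\log^2\kappa)$ halving steps for $B$ with $N$ segments, each accompanied by $O(nnz(A)+nnz(B)+N)$ operations. The number of these steps depends only on $\kappa$.*

Consider now matrices $A_1=A,A_2,\dots,A_L$, where $A_L$ is of order one. For $\ell<L$, let $\widetilde A_\ell$, $B_\ell$, and $A_{\ell+1}$ be obtained from $A_\ell$ as in section 3, with an aggregation of quality $\mu_\ell$. By Theorem 3.2, every $A_\ell$ belongs to our matrix class. Set $m_\ell=nnz(A_\ell)$.

**Algorithm 5.1. Halving step at level $\ell$.**

If $\ell=L$, solve the scalar problem exactly. Otherwise:

1. Coarsen the nonlinearity (Theorem 4.3). Perform each required halving step by 2.
2. Pass from $A_\ell$ to $\widetilde A_\ell$ (Lemma 3.1). Perform each required halving step by 3.
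3. Iterate with the preconditioner $B_\ell$ (Lemma 5.1, $\kappa=74\mu_\ell$). Perform each required halving step by 4.
4. Restrict, call the algorithm at level $\ell+1$, and extend the result (Lemma 3.3).

By induction on the level, the algorithm does perform a halving step. It makes

$$\gamma_\ell=O\big(\sqrt{\mu_\ell}\,\log^2(2\mu_\ell)\big) \tag{5.1}$$

calls to the next level, with an absolute implied constant. As in the linear case, convergence is thus guaranteed, and the cost depends on the coarsening speed.

**PROPOSITION 5.2.** *Suppose that all qualities $\mu_\ell$ and all aggregate sizes are at most $s$, and that*

$$\gamma_\ell\,m_{\ell+1}\le m_\ell/2,\qquad\ell=1,\dots,L-2. \tag{5.2}$$

*Then Algorithm* 5.1 *at level* 1 *uses $O(m+N)$ operations, with a constant that depends only on $s$.*

*Proof.* Let $\mathcal W_\ell(N)$ be the largest cost at level $\ell$ for at most $N$ segments. There are constants $c_0,c_1$, depending only on $s$, such that $\mathcal W_L(N)\le c_0N$ and

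$$\mathcal W_\ell(N)\le c_0N+c_1N'+\gamma_\ell\mathcal W_{\ell+1}(N'),\qquad N'=200\sqrt{m_\ell N}+2m_\ell .$$

By the inequality of arithmetic and geometric means, there is $c_2=c_2(s)$ such that $(c_1+2c_0\gamma_\ell)N'\le c_0N+c_2m_\ell$. This gives $\mathcal W_{L-1}(N)\le2c_0N+c_2m_{L-1}$. Next, let $\ell\le L-2$ and assume that $\mathcal W_{\ell+1}(N)\le2c_0N+2c_2m_{\ell+1}$ for all $N$. Then

$$\mathcal W_\ell(N)\le2c_0N+c_2m_\ell+2c_2\gamma_\ell m_{\ell+1}\le2c_0N+2c_2m_\ell$$

by (5.2), and the claim follows by induction. ∎

## 6. Aggregation procedure

In view of (5.1) and (5.2), the quality must grow more slowly than the square of the coarsening factor, uniformly in the size and the weights of the graph.

**THEOREM 6.1.** *Let $\beta\ge2$ be an integer and $\tau=\beta^4$. Let $\mathcal G$ be a connected graph with positive weights, $\nu$ vertices, and degrees at most three, and let $o$ be one of its vertices. One can compute in polynomially many operations a rooted spanning forest with $o\in R$ and*

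$$|R|\le10\nu/\tau+2$$

*that has quality $\mu$ and whose trees have at most $\mu$ vertices. Here $\mu=O(\tau^{3/2}\log^5\tau)$ depends only on $\tau$.*

The proof occupies the next two subsections. The first adapts the low-stretch tree construction of Alon, Karp, Peleg, and West [1], stopping the growth of a tree once it has $\tau$ vertices. A related modification of ball growing is used in [11] to avoid a factor $\log n$. The second cuts the trees in the manner of Spielman and Teng [20] and of Mądry [15].

### 6.1. Growing a forest

Give the edge $e$ the length $1/w_e$, and set

$$\rho=2+6\beta\ln\tau,\qquad\lambda=8\rho+3 .$$

An edge has *class* $i$ if its length lies in $[\lambda^{i-1},\lambda^i)$. Trees are either *free* or *anchored*, and anchored trees have a root. Initially every vertex is a free tree and no edge is settled. The stages $j$ are run in increasing order, starting from the smallest class. At stage $j$, the *active* edges are the unsettled edges of class $j-t$ with $0\le t\le3$, and such an edge has *mass* $\beta^t$. Stages without active edges are skipped.

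**Algorithm 6.1. Stage $j$.**

1. Form the multigraph whose nodes are the free trees and whose edges are the active edges between different free trees. While nodes remain, grow a breadth-first ball around one of them, within the remaining nodes. Stop as soon as
   - the ball contains at least $\tau$ vertices of $\mathcal G$, or
   - the mass from the ball to the other remaining nodes is at most $1/(2\beta)$ times the mass inside the ball.

   Join the trees of the ball along a breadth-first tree and remove its nodes. In the first case, anchor the new tree at any of its vertices.
2. Attach each free tree that has an active edge to a tree anchored before this step, using one such edge.
3. Declare an active edge *settled* if its ends lie in one tree or are both anchored. Declare the unsettled edges of class $j-3$ *exceptional*.

We first bound the distances. A ball with fewer than $\tau$ vertices has inner mass at most $\frac32\tau\beta^3\le\tau^2$. The inner mass is at least $1$ after the first layer, and each further layer multiplies it by at least $1+1/(2\beta)$. Hence every ball has radius at most $\rho$.

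Suppose that, before stage $j$, all free trees have diameter at most $\lambda^j$ and all anchored vertices are within distance $\lambda^j$ of their root. Step 1 creates trees of diameter at most $(4\rho+1)\lambda^j$. Step 2 creates distances to the root of at most $(8\rho+3)\lambda^j=\lambda^{j+1}$. By induction, the supposition holds at every stage.

We next count the edges that survive a stage. Let $M_j$ be the total active mass. An active edge that is not settled has one end in a tree that is still free. By step 2, its other end was not anchored before that step. It therefore joins two different balls that were both stopped by the second rule, and it was counted as leaving the earlier one. Such edges have total mass at most $M_j/(2\beta)$. If $X_j$ edges become exceptional at stage $j$, and $E_{j+1}$ edges have class $j+1$, it follows that

$$M_{j+1}+\tau X_j\le\tfrac12M_j+E_{j+1}.$$

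Since $\mathcal G$ has at most $3\nu/2$ edges, summation gives

$$\sum_jM_j\le3\nu,\qquad\sum_jX_j\le\frac{3\nu}{2\tau}. \tag{6.1}$$

At the end there are at most $\nu/\tau$ anchored trees. Every edge that leaves a remaining free tree is exceptional. Root such a tree at an end of an exceptional edge, or at $o$ if it spans $\mathcal G$.

The *route* of a nonexceptional edge is the forest path between its ends if there is one, and otherwise the two paths from its ends to their roots. An edge $e$ of class $j-t$ that is settled at stage $j$ has a route of length at most $2\lambda^{j+1}$. The product of this length and $w_e$ is at most $2\lambda^{t+2}\le2\lambda^5\beta^{-3}\beta^t$.

For a forest edge $f$, let the *load* $c_f$ be the total weight of the edges whose route contains $f$. A forest edge is its own route, so $c_f\ge w_f$. By (6.1),

$$\sum_f\frac{c_f}{w_f}\le\frac{6\nu\lambda^5}{\beta^3}. \tag{6.2}$$

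### 6.2. Cutting the forest

Charge each vertex with the sum of $c_f/w_f$ over its incident forest edges, and let $\Lambda=12\beta\lambda^5$. Traverse each tree from the leaves upward. Mark a vertex when its charge, together with that of the unmarked components hanging from it, exceeds $\Lambda$. The marked vertices account for disjoint sets of charges, so by (6.2) there are at most $\nu/\tau$ of them.

Mark also the roots, the ends of the exceptional edges, and $o$. This makes at most $5\nu/\tau+1$ marked vertices. Let $R$ be the closure of the marked set under lowest common ancestors within each tree. Closure at most doubles the size, so $|R|\le10\nu/\tau+2$.

A *piece* $Q$ consists of a component of the forest with $R$ removed, together with the forest edges incident to that component. By construction,

$$\sum_{f\in Q}c_f/w_f\le\Lambda, \tag{6.3}$$

and in particular $Q$ has at most $\Lambda$ edges. A piece touches one vertex of $R$ above it. It touches at most one below it, since otherwise it would contain the lowest common ancestor of two of them. If it touches two vertices of $R$, call the path between them its *spine*, and delete an edge $f_Q$ of smallest load on the spine. Delete also every forest edge with both ends in $R$. Each tree of the resulting forest $\mathcal T$ contains exactly one vertex of $R$, which we take as its root, and has at most $3\Lambda+1$ vertices.

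It remains to verify (3.2). Let $\mathbf z$ vanish on $R$, and let $\mathcal E_Q$ be its energy on the edges of $Q$ that remain in $\mathcal T$. Consider a path $\pi$ in $Q$, with ends $p,q$ and length $|\pi|$. If $\pi$ contains no deleted edge, the Cauchy–Schwarz inequality gives

$$(z_p-z_q)^2\le|\pi|\,\mathcal E_Q .$$

If $\pi$ contains $f_Q$, connect $p$ and $q$ to their roots in $\mathcal T$, where $\mathbf z$ vanishes. These two paths are disjoint and lie in the union of $\pi$ and the spine. Hence

$$(z_p-z_q)^2\le\big(|\pi|+|\text{spine}|\big)\,\mathcal E_Q .$$

Exceptional edges contribute nothing to $\mathbf z^T\mathcal L\mathbf z$. For any other edge $e$, follow its route from each end until $R$ or the other end is met. This writes the difference of $\mathbf z$ across $e$ as a sum of at most two differences, taken along edge-disjoint subpaths of the route that each lie in one piece. Multiplying the squares by $w_e$ and summing over $e$, we obtain

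$$\mathbf z^T\mathcal L\mathbf z\le2\sum_Q\Big(\sum_{f\in Q}\frac{c_f}{w_f}+c_{f_Q}\sum_{f\in\text{spine}}\frac1{w_f}\Big)\mathcal E_Q ,$$

where the second term is absent if $Q$ has no spine. By the choice of $f_Q$ and by (6.3), each of the two terms is at most $\Lambda$. Thus (3.2) holds with $\mu=4\Lambda=48\beta\lambda^5=O(\tau^{3/2}\log^5\tau)$. This proves Theorem 6.1. ∎

### 6.3. Proof of Theorem 2.1

As long as $m_\ell\ge\tau$, apply Theorem 6.1 to the disaggregated graph of $A_\ell$, for which $\nu\le2m_\ell$. By Theorem 3.2 and (5.1),

$$m_{\ell+1}\le9\Big(\frac{20m_\ell}\tau+2\Big)\le\frac{198\,m_\ell}\tau,\qquad\gamma_\ell=O\big(\tau^{3/4}\log^{9/2}\tau\big).$$

Fix $\beta$ once and for all, large enough for these bounds to imply (5.2).

At the first level with $m_\ell<\tau$, use a single aggregate, namely a maximum weight spanning tree rooted at $o$. Every edge is then spanned by a tree path of fewer than $2\tau$ edges that are at least as heavy, and there are fewer than $3\tau$ edges. So (3.2) holds with $\mu=6\tau^2$, and the next matrix is of order one. The hierarchy has size $O(m)$, and Proposition 5.2 shows that a halving step costs $O(m+N)$.

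We still have to supply the bound $U$. The sum in (2.1) can be evaluated directly, so only $V=\frac12\|\mathbf r\|_{A^{-1}}^2$, with $\mathbf r=\mathbf b-A\mathbf x-\mathbf y$, has to be estimated. If $\mathbf r\ne\mathbf 0$, apply Algorithm 5.1 to the linear system $A\mathbf u=\mathbf r$ from the zero pair, whose gap is $V$, and bypass step 1 at all levels. No corners are ever created, so the cost is $O(m)$. Moreover, the value of the bound is not needed, because it is used only in step 1.

The result $\mathbf u$ has gap $\frac12\mathbf u^TA\mathbf u-\mathbf r^T\mathbf u+V\in[0,V/2]$. Thus the computable number $2\mathbf r^T\mathbf u-\mathbf u^TA\mathbf u$ lies in $[V,2V]$, and we obtain $U$ with $\Delta\le U\le2\Delta$. If $U=0$, the pair is exact. Otherwise, two halving steps complete the cycle. ∎

The expensive part of the setup is the sparsification in (3.3), which is applied to graphs with $O(m)$ edges in total. If randomization is acceptable, sparsifiers of linear size can be computed in nearly linear time [14]. Using them changes only the constants above.

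## 7. Extensions

### 7.1. Operators equivalent to an M-matrix

Finite element matrices often have some positive off-diagonal entries, while being spectrally equivalent to a matrix of our class [5]. The next result covers this case. It also covers nonsymmetric and quasilinear operators that are coercive and Lipschitz continuous in the energy norm.

**COROLLARY 7.1.** *Let $A$ and $\varphi$ be as in Theorem* 2.1. *Let $\mathcal A:\mathbb R^n\to\mathbb R^n$ satisfy, for known $c_1,c_2>0$ and all $\mathbf u,\mathbf v$,*

$$(\mathcal A(\mathbf u)-\mathcal A(\mathbf v))^T(\mathbf u-\mathbf v)\ge c_1\|\mathbf u-\mathbf v\|_A^2,\qquad\|\mathcal A(\mathbf u)-\mathcal A(\mathbf v)\|_{A^{-1}}\le c_2\|\mathbf u-\mathbf v\|_A .$$

*Then* (2.3) *holds for the solution of $\mathcal A(\mathbf x)+\varphi(\mathbf x)\ni\mathbf 0$, with $\mathbf r^0=-\mathcal A(\mathbf x^0)-\mathbf y^0$ and with $O(\log(2/\varepsilon))$ evaluations of $\mathcal A$ in addition. The constants depend only on $c_1$ and $c_2$.*

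*Proof.* Let $\omega=c_1/c_2^2$ and $q=(1-c_1^2/c_2^2)^{1/2}<1$. The map $\mathbf b(\mathbf x)=A\mathbf x-\omega\mathcal A(\mathbf x)$ is $q$-Lipschitz from the $A$-norm to the $A^{-1}$-norm. By monotonicity of $\varphi$, the solution $\mathbf p(\mathbf x)$ of $A\mathbf p+\omega\varphi(\mathbf p)\ni\mathbf b(\mathbf x)$ is then $q$-Lipschitz in the $A$-norm. Its fixed point is $\mathbf x^*$.

Let $d(\mathbf x,\mathbf y)=\sqrt{2\Delta(\mathbf x,\mathbf y)}$, the gap being that of the problem defining $\mathbf p(\mathbf x)$. By (2.2), $\|\mathbf x-\mathbf p(\mathbf x)\|_A\le d$, and so $\|\mathbf x-\mathbf x^*\|_A\le d/(1-q)$.

A bounded number of cycles on that problem gives a pair $(\mathbf x',\mathbf y')$ with $\sqrt{2\Delta}\le\theta d$, where $\theta=(1-q)/4$. Then $\|\mathbf x'-\mathbf x\|_A\le(1+\theta)d$. Updating the right-hand side in (2.1) yields

$$d(\mathbf x',\mathbf y')\le\theta d+q(1+\theta)d\le\tfrac12(1+q)\,d .$$

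It remains to note that $d(\mathbf x^0,\omega\mathbf y^0)=\omega\|\mathbf r^0\|_{A^{-1}}$. ∎

### 7.2. Arbitrary monotone graphs

For general $g_i$, we allow the following *scalar queries*: the value of $g_i$ or of $g_i^*$ at a point, and the endpoints of the interval $\{s:g_i(t)+g_i^*(s)-st\le a\}$ for given $t$ and $a>0$. After centering, the last query returns $J_i(a)$.

**THEOREM 7.2.** *Let $A$ be as in Theorem* 2.1, *with $n\ge3$, and let the $g_i$ be arbitrary proper closed convex functions. With the same hierarchy, any finite gap can be halved using $O(m+n\log\log n)$ operations and scalar queries.*

*Proof.* Compute $U\in[\Delta,2\Delta]$ as in section 6.3 and center the problem. Set $\delta=1/44$, $\theta=1-\delta/2$, and $\eta=\delta U/(2n)$.

We first solve a truncated problem with given thresholds $a_i\ge\max(\eta,g_i^*(y_i^0))$. Let $\alpha$ run through $a_i,\theta a_i,\theta^2a_i,\dots$, down to the first value not exceeding $\eta$, and define

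$$h_i(t)=\max_\alpha\Big(\sup_{s\in J_i(\alpha)}st-\alpha\Big).$$

This takes $O(1+\log(a_i/\eta))$ queries and segments. For $s\in J_i(a_i)$, the smallest such $\alpha$ with $\alpha\ge g_i^*(s)$ satisfies $\alpha\le g_i^*(s)/\theta+\eta$. Hence

$$h_i\le\check g_i,\qquad h_i^*(y_i^0)\le g_i^*(y_i^0)/\theta+\eta,\qquad\check g_i(\theta t)\le\theta\big(h_i(t)+\eta\big).$$

Let $F_h$ be the functional formed with the $h_i$, restricted to one of the sets $\mathcal C$ of Lemma 4.2. Its gap at $(\mathbf 0,\mathbf y^0)$ is at most $2U$, and $F_h\ge-2U$. A bounded number of cycles gives $(\mathbf u',\mathbf y)$ with gap at most $\delta U/2$. For $\mathbf u=\theta\mathbf u'$, we have

$$\check F(\mathbf u)\le\theta\big(F_h(\mathbf u')+n\eta\big)\le F_h(\mathbf u')+\tfrac32\delta U .$$

So $\mathbf u$ satisfies the assumption of Lemma 4.2(i). If $\mathcal C=\mathbb R^n$, then also $\check F(\mathbf u)+D(\mathbf y)\le2\delta U$.

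Apply this to the two orthants with $a_i=g_i^*(y_i^0)+U(\ln n)/n$. By concavity of the logarithm, $O(n\log\log n)$ segments are used. Lemma 4.2 gives $\mathbf v^\pm$ and a set $S$ with $|S|\le6n/\ln n$.

Now change the thresholds on $S$ to $4U$, which adds $O(|S|\log n)=O(n)$ segments, and solve the new truncated problem on $\mathbb R^n$. Let $(\mathbf u,\mathbf y)$ be the result and $\mathbf v=(1-\delta)\mathbf u$. Since $4U>3U$, Lemma 4.2(i) shows that, for $i\in S$, the new truncated function agrees with $g_i$ at $v_i$. The new truncated functional thus equals $F_S$ at $\mathbf v$, and $F_S(\mathbf v)+D(\mathbf y)\le5\delta U$.

Finally, apply Lemma 4.2(ii), with the original thresholds, to $\mathbf v$. It gives $\mathbf x$ with $\Delta(\mathbf x,\mathbf y)\le11\delta U=U/4$, which is at most half the initial gap. ∎

## 8. Conclusions

For nonsingular symmetric M-matrices with nonnegative row sums, adding a monotone piecewise linear diagonal term does not change the order of the work needed per digit of accuracy. A single hierarchy, built from the matrix in polynomial time, gives a global rate of one half in the duality gap at a cost proportional to the length of the input. Aggregation keeps the nonlinearity separable on all levels, and the M-matrix property allows its description to be coarsened together with the unknowns.

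Several questions remain open. We have not shown that the setup can be done in linear time, nor that the term $n\log\log n$ in Theorem 7.2 can be removed. Rounding errors have not been analyzed, and the large weights introduced in section 3.2 would require care in this respect. Finally, the coarsening factor that our worst-case estimates require is impractical, and we report no experiments. Theorem 4.3 does not depend on how the hierarchy is built, so it can also be tried with cheaper aggregation schemes such as that of [17].

## Appendix A

We prove Lemma 5.1. Center the problem. Write $\|\cdot\|$ for the $B$-norm, and set $\alpha=\kappa^{-1/2}$, $\epsilon=U/(500\kappa^3)$, and $F^*=F(\mathbf x^*)$. Starting from $\mathbf x_0=\mathbf v_0=\mathbf 0$, let

$$\mathbf z_k=\frac{\mathbf x_k+\alpha\mathbf v_k}{1+\alpha},\qquad\mathbf v_{k+1}=\mathbf x_k+\frac{\mathbf x_{k+1}-\mathbf x_k}\alpha,$$

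where $(\mathbf x_{k+1},\mathbf y_{k+1})$ is a pair with gap at most $\epsilon$ for

$$B\mathbf x+\varphi(\mathbf x)\ni(B-A)\mathbf z_k. \tag{A.1}$$

*Convergence.* Let $\Psi_k=F(\mathbf x_k)-F^*+\frac{\alpha^2}2\|\mathbf v_k-\mathbf x^*\|^2$. By (2.2), $\Psi_0\le2U$. Up to a constant, the functional of (A.1) is

$$\Phi(\mathbf x)=F(\mathbf x)+\tfrac12(\mathbf x-\mathbf z_k)^T(B-A)(\mathbf x-\mathbf z_k).$$

Let $\mathbf u=(1-\alpha)\mathbf x_k+\alpha\mathbf x^*$. Since $A\ge\alpha^2B$,

$$F(\mathbf u)\le(1-\alpha)F(\mathbf x_k)+\alpha F^*-\tfrac12\alpha^3(1-\alpha)\|\mathbf x_k-\mathbf x^*\|^2 .$$

Moreover, $\mathbf u-\mathbf z_k=\alpha\big(\mathbf x^*-\frac{\mathbf v_k+\alpha\mathbf x_k}{1+\alpha}\big)$ and $B-A\le(1-\alpha^2)B$, so that

$$(\mathbf u-\mathbf z_k)^T(B-A)(\mathbf u-\mathbf z_k)\le\alpha^2(1-\alpha)\big(\|\mathbf v_k-\mathbf x^*\|^2+\alpha\|\mathbf x_k-\mathbf x^*\|^2\big).$$

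Together, these give $\Phi(\mathbf u)-F^*\le(1-\alpha)\Psi_k$.

Let $\mathbf p$ minimize $\Phi$. By (2.2) applied to (A.1), we have $\frac12\|\mathbf x_{k+1}-\mathbf p\|^2\le\epsilon$ and

$$F(\mathbf x_{k+1})\le\Phi(\mathbf p)+\epsilon\le\Phi(\mathbf u)-\tfrac12\|\mathbf p-\mathbf u\|^2+\epsilon .$$

Since $\alpha(\mathbf v_{k+1}-\mathbf x^*)=\mathbf x_{k+1}-\mathbf u$, the triangle inequality yields

$$\sqrt{\Psi_{k+1}}\le\sqrt{(1-\alpha)\Psi_k+\epsilon}+\sqrt\epsilon\le(1-\alpha/2)\sqrt{\Psi_k}+2\sqrt\epsilon .$$

Therefore

$$\sqrt{\Psi_k}\le e^{-\alpha k/2}\sqrt{2U}+4\sqrt{\kappa\epsilon}. \tag{A.2}$$

Note also that $\mathbf x_k$ and $\mathbf v_k$, and hence $\mathbf z_k$, lie within distance $\sqrt{2\kappa\Psi_k}$ of $\mathbf x^*$.

*Inner solves.* By (A.2), $\Psi_k\le3U$. With $\|\mathbf x^*\|^2\le2\kappa U$, this gives $\|\mathbf z_k\|^2\le16\kappa U$. The pair $(\mathbf 0,\mathbf y^0)$ thus has, for (A.1), the gap

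$$\tfrac12\|\mathbf y^0-(B-A)\mathbf z_k\|_{B^{-1}}^2+\sum_ig_i^*(y_i^0)\le2U+\|\mathbf z_k\|^2\le18\kappa U .$$

So $\lceil\log_2(9000\kappa^4)\rceil$ halving steps for $B$ achieve the gap $\epsilon$.

*Termination.* Let $k=\lceil\sqrt\kappa\ln(1000\kappa^2)\rceil$. By (A.2), both $\Psi_k$ and $\Psi_{k+1}$ are at most $25\kappa\epsilon$, whence $\|\mathbf z_k-\mathbf x_{k+1}\|^2\le200\kappa^2\epsilon$. The sum in (2.1) is the same for the original problem and for (A.1), whereas the residuals are related by

$$A\mathbf x_{k+1}+\mathbf y_{k+1}=\big(B\mathbf x_{k+1}+\mathbf y_{k+1}-(B-A)\mathbf z_k\big)+(B-A)(\mathbf z_k-\mathbf x_{k+1}).$$

Using $A^{-1}\le\kappa B^{-1}$, we conclude that

$$\Delta(\mathbf x_{k+1},\mathbf y_{k+1})\le2\kappa\epsilon+200\kappa^3\epsilon\le U/2 .\qquad∎$$
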